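# EXACT QUERY IDENTIFICATION FOR SHARED MARKOV KERNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unpaired demonstrations can fix the response to a query that lies far from their linear span. The known span criterion misses this because it takes a worst case over the demonstrated responses. We determine what the responses actually observed identify. We approximate the query by differences of maxima of linear combinations of the inputs, and charge each maximum its data-processing loss. These approximations give sharp bounds on every response event, for all feasible data. Under a noise condition that one noisy output direction suffices to meet, their least cost equals the total variation diameter of the compatible query responses. Identification then holds exactly when this cost vanishes. For atomless outputs, a penalized cost determines the ambiguity at every observation tolerance within a factor of two. We also give an explicit criterion for two demonstrations and, for responses with densities, one predictor that is consistent whenever the cost is zero.

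## 1 INTRODUCTION

Suppose an unknown channel turns the densities $1$ and $2x$ on $[0,1)$ into their two-bin histograms. The uniform law on $[0,\frac12)$ is not a linear combination of these inputs, yet its response is determined. The right output bin receives half of the first input and three quarters of the second, and only the right input bin can supply those amounts. The responses thus carry information that the input span does not record.

*In-Context Learning of Anonymous Matrix Operators* (Anonymous, 2026) studies demonstrations $Q_i=TP_i$, $i\le K$, of a shared Markov kernel $T$. Its main result, Theorem 3.1, says that they determine $TP_q$ for every $T$ exactly when $P_q\in\operatorname{span}(P_1,\dots,P_K)$. That paper notes that particular responses can identify more, and leaves them outside its scope. A learner, however, always faces particular responses.

We replace the span criterion by a formula that uses them. Let $\varphi,\psi$ range over maxima of finitely many linear forms, and let $\Delta(\varphi)$ be the mass lost between the measures $\varphi(P)$ and $\varphi(Q)$. Under a weak noise condition we prove

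$$
\sup_{T,T'\text{ compatible}}\mathrm{TV}(TP_q,T'P_q)=\inf_{\varphi,\psi}\big\{\|P_q-\varphi(P)+\psi(P)\|+\Delta(\varphi)+\Delta(\psi)\big\}.\tag{1}
$$

The right side involves only visible laws. Linear forms have no loss, and the span theorem is the worst case over $Q$. The noise condition covers any mechanism followed by nonzero Gaussian noise, even of rank one.

We then treat approximate observations, solve the case $K=2$ explicitly, and construct a predictor from unpaired samples.

## 2 Task and Related Work

**Observation and ambiguity.** The spaces $\mathcal X,\mathcal Y$ are standard Borel, and $\mathcal Y$ has at least two points. We write $\|\cdot\|$ for the variation norm, so $\mathrm{TV}(S,S')=\frac12\|S-S'\|$. A kernel is *compatible* if $TP_i=Q_i$ for all $i$, and we assume that one exists. For $\varepsilon\in[0,\infty)^K$, put

$$
D_\varepsilon=\sup\big\{\mathrm{TV}(TP_q,T'P_q):\ \|TP_i-Q_i\|\le\varepsilon_i,\ \|T'P_i-Q_i\|\le\varepsilon_i\ \ \forall i\big\}.
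$$

The query is *identified* when $D:=D_0$ is zero. Set

$$
\mu=\sum_iP_i,\quad \nu=\sum_iQ_i,\quad p=\Big(\frac{dP_i}{d\mu}\Big)_i,\quad r=\Big(\frac{dQ_i}{d\nu}\Big)_i .
$$

Both $p$ and $r$ take values in the probability simplex. Write $P_q=g\mu+P_q^\perp$ for the Lebesgue decomposition, and $s_q=\|P_q^\perp\|$.

**Certificates.** Let $\mathcal M$ be the convex cone of functions $\varphi(v)=\max_{j\le m}a_j\cdot v$ on $\mathbb R^K$, with $m$ finite. Define

$$
\varphi(P)=\varphi(p)\mu,\qquad \varphi(Q)=\varphi(r)\nu,\qquad \Delta(\varphi)=\varphi(P)(\mathcal X)-\varphi(Q)(\mathcal Y).
$$

By homogeneity, the choice of dominating measure is immaterial. A *certificate* is a pair $(\varphi,\psi)\in\mathcal M^2$. Its prediction and cost are

$$
R_{\varphi,\psi}=\varphi(Q)-\psi(Q),\qquad c(\varphi,\psi)=\|P_q-\varphi(P)+\psi(P)\|+\Delta(\varphi)+\Delta(\psi).
$$

Let $L_\varepsilon(\varphi)=\sum_i\varepsilon_i\operatorname{Lip}_i(\varphi)$, where $\operatorname{Lip}_i$ is the Lipschitz constant in coordinate $i$. Put

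$$
\rho_\varepsilon=\inf_{\varphi,\psi}\{c(\varphi,\psi)+L_\varepsilon(\varphi)+L_\varepsilon(\psi)\},\qquad \rho=\rho_0 .
$$

**Relation to prior work.** Existence of exactly or approximately compatible kernels is the subject of comparison of experiments (Blackwell, 1953; Le Cam, 1964; Torgersen, 1991). We use Blackwell's theorem and Le Cam's separation argument. Wang & Zhang (2025) study compatible kernels as simultaneous transports, prove duality for linear objectives, and relate them to martingale couplings. For finite laws, Li (2026, Appendix A.4) gives sharp intervals for scalar probes and notes that boundary solutions can identify queries outside the span. Our event bounds are a duality statement of this kind. The main new result is (1), which maximizes a norm over pairs of kernels and shows that one sequence of certificates controls all events together.

Lattice operations are classical in Korovkin theory for contractions converging to the identity (Wulbert, 1968; Berens & Lorentz, 1974; Bernau, 1974). That is the case $Q=P$, where $\Delta\equiv0$. The intervals in Section 4 are the irreducible components of Beiglböck & Juillet (2016), with endpoints treated as in Beiglböck et al. (2017). The weights $(1\pm u)/2$ in our lower bounds extend the construction of Anonymous (2026).

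Table 1: Results on compatible kernels.

| Work | Responses | Conclusion |
|---|---|---|
| Anonymous (2026) | Worst case | Span criterion, one-sided error bound |
| Li (2026) | Observed, finite laws | Interval for one probe |
| Wang & Zhang (2025) | Observed | Dual of one linear objective |
| Korovkin theory in $L^1$ | $Q=P$ | Convergence on a sublattice |
| This paper | Observed | Exact diameter under noise, two-sided error bound |

## 3 What Do the Observed Responses Identify?

### 3.1 Exact ambiguity

**Definition 3.1 (Residual noise).** The data have *residual noise* if there are a compatible kernel $T^0$, a Borel statistic $Z=z(Y)$ with values in a standard Borel space, and a Markov kernel $\Lambda$ with atomless values, such that

$$
\operatorname{Law}(Y\mid X,Z)\ll\Lambda(Z,\cdot)\quad\text{almost surely},
$$

where $X\sim\mu/K$ and $Y\sim T^0(X,\cdot)$.

Only one such kernel is needed. It need not be the true mechanism, and the kernels compared in $D$ remain unrestricted.

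**Proposition 3.2 (Sources of noise).** *Each of the following implies residual noise.*

1. *Some compatible kernel has densities with respect to a fixed atomless $\sigma$-finite measure.*
2. *$\mathcal Y=\mathbb R^d$ and some compatible kernel has the form $Y=Y_0+We$. Here $Y_0$ is any random response to $X$, the vector $e\ne0$ is fixed, and $W$ is an independent scalar with a Lebesgue density.*
3. *The conditional laws of $\nu$ given $r$ are atomless. This holds if $K\le d$ and the $Q_i$ have positive real-analytic densities on $\mathbb R^d$.*

The third condition concerns only the responses. It covers nondegenerate Gaussians and their finite mixtures whenever $K\le d$. The proof is in Appendix A.5.

**Theorem 3.3 (Exact query identification).**

*(a) For all feasible data, every compatible $T$ and every certificate satisfy*

$$
\|TP_q-R_{\varphi,\psi}\|\le c(\varphi,\psi).\tag{2}
$$

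*In particular, $D\le\rho$. For a Borel set $B\ne\emptyset,\mathcal Y$, with $\chi_B=1_B-1_{B^c}$,*

$$
\max_{T\text{ compatible}}\int\chi_B\,d(TP_q)=U(B):=\inf_{\varphi,\psi}\Big\{\int\chi_B\,dR_{\varphi,\psi}+c(\varphi,\psi)\Big\}.\tag{3}
$$

*Hence the query is identified if and only if $U(B)+U(B^c)=0$ for all such $B$.*

*(b) If the data have residual noise, then*

$$
D=\rho .
$$

*The query is then identified if and only if there are $\varphi_n,\psi_n\in\mathcal M$ with*

$$
\|\varphi_n(P)-\psi_n(P)-P_q\|\to0,\qquad \Delta(\varphi_n)+\Delta(\psi_n)\to0 .
$$

*In that case its response is the norm limit of $\varphi_n(Q)-\psi_n(Q)$.*

*Proof sketch.* The measure $T\varphi(P)-\varphi(Q)$ is nonnegative with mass $\Delta(\varphi)$, which gives (2). Duality splits the inputs into halves that each reproduce all the responses, but whose query masses differ by $\rho$. We pair output points with nearly equal posteriors and route one half to each member of a pair. A correction inside the overlap of the posteriors restores compatibility exactly. Exchanging the halves then moves the query response by almost $\rho$. Appendices A.1–A.3 give the full proof.

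### 3.2 Approximate observations

**Theorem 3.4 (Sharp approximate identification).** *If the $Q_i$ are atomless and every $\varepsilon_i>0$, then*

$$
\rho_\varepsilon\le D_\varepsilon\le\rho_{2\varepsilon}\le2\rho_\varepsilon .
$$

*Consequently $D_\varepsilon\to\rho$ as $\varepsilon\downarrow0$. If the $P_i$ and $P_q$ are also atomless, the same bounds hold when kernels are restricted to deterministic measurable maps.*

*Proof sketch.* The upper bound perturbs (2). For the lower bound, we coarsen the output, cut each cell in two, and send one input half to each part (Appendix A.4).

No noise condition is required here. For all atomless responses, $\rho=0$ is necessary and sufficient for identification that survives small errors in variation norm.

## 4 Explicit Criteria

For a compatible kernel, let $\pi_y$ be the conditional law of $X$ given $Y=y$ under $\mu(dx)T(x,dy)$.

**Proposition 4.1 (Local span formula).** *For all feasible data,*

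$$
\rho=s_q+\max_{T\text{ compatible}}\int\Big[\min_{a\in\mathbb R^K}\int|g-a\cdot p|\,d\pi_y\Big]\nu(dy).\tag{4}
$$

Thus the span coefficients may vary with the output. Let $d_{\rm span}=\min_a\|P_q-\sum_ia_iP_i\|$.

**Corollary 4.2 (When the span rule is exact).**

1. *The maximum of $D$ over feasible responses $Q$ equals $d_{\rm span}$.*
2. *Assume condition 1 of Proposition 3.2. Suppose either that the kernel densities are positive, or that $P_1,\dots,P_K,P_q$ have real-analytic Lebesgue densities on $\mathbb R^m$. Then $D=0$ if and only if $d_{\rm span}=0$.*

The first statement recovers Theorem 3.1 of Anonymous (2026). The second upgrades its worst-case necessity to necessity at the given responses.

**Two demonstrations.** For $K=2$, define

$$
\Gamma(t)=\int(p_2-t)_+\,d\mu-\int(r_2-t)_+\,d\nu,\qquad 0\le t\le1 .
$$

This is a nonnegative difference of Lipschitz convex functions, and it vanishes at $0$ and $1$. For each component $(a,b)$ of $\{\Gamma>0\}$, form an interval $J$ by adding $a$ if $\Gamma'(a+)>0$ and adding $b$ if $\Gamma'(b-)<0$.

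**Theorem 4.3 (Two-demonstration criterion).** *For $K=2$, $\rho=0$ if and only if $s_q=0$ and, up to $\mu$-null sets, $g$ is a function of $p_2$ that is affine on each $J$.*

*Proof sketch.* A certificate pays $\Gamma(t)$ per unit change of slope at $t$, so vanishing cost forces affinity on each $J$. Conversely, almost every posterior of $p_2$ is a point mass or is carried by one $J$, and (4) applies. Appendix A.6 proves the results of this section.

## 5 Prediction from Unpaired Samples

Suppose we observe $n$ independent rows from each of $P_i$, $Q_i$ and $P_q$. None of these laws is known.

**Theorem 5.1 (Universal prediction).** *Fix a probability $\lambda$ on $\mathcal Y$. There is a sequence of predicted laws $\widehat S_n$ such that, for every task with $Q_1,\dots,Q_K,TP_q\ll\lambda$,*

$$
\limsup_n\mathrm{TV}(\widehat S_n,TP_q)\le\rho\quad\text{almost surely}.
$$

*Under residual noise, every predictor at every sample size has worst-case expected TV error at least $\rho/2$ over the compatible tasks in this class.*

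*Proof sketch.* We estimate the balls in (2) by histograms and choose a law in as long an initial list of them as possible. This intersection rule is in the spirit of Lepskii (1991). See Appendix A.7.

## 6 Illustrations

**Identification outside the span.** Take the inputs from the introduction and any finite partition of $[0,1)$ into intervals $I_j$. Let the responses be the corresponding histograms. Uniform resampling within bins is compatible and supplies residual noise.

For a cut point $b$ and a compatible $T$, put $w(x)=T(x,[b,1))$. The two demonstrations give

$$
\int(x-b)\big(1_{x\ge b}-w(x)\big)\,dx=0 .\tag{5}
$$

The integrand is nonnegative, so $T$ preserves every bin. For a query with density $f$, choosing coefficients bin by bin bounds (4) from above, and uniform resampling attains the bound. Therefore

$$
D=\sum_j\min_{\alpha,\beta}\int_{I_j}|f(x)-\alpha-\beta x|\,dx .
$$

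Two demonstrations identify every binwise affine density, however many bins there are.

Certificates with positive loss are essential here. If $\Delta(\varphi)=0$, equality in Jensen's inequality makes the continuous function $\varphi(1,2x)$ affine on each bin. Such functions span a finite-dimensional space of continuous functions, so they cannot approximate a query with a jump.

**Exact but unstable identification.** On $[0,1]^2$, take input densities $1$ and $2x_1$, the response $Y=x_1$, and query density $2x_2$. Applying (5) to $x_1$ at every rational $b$ shows that the compatible kernel is almost everywhere unique, so $D=0$. However, (4) gives

$$
\rho=\min_\alpha\int_0^1|2t-\alpha|\,dt=\tfrac12 .
$$

Hence $D_\varepsilon\ge\frac12$ at every positive tolerance. The noise hypothesis in Theorem 3.3(b) therefore cannot be dropped.

**Atomic responses.** Suppose all $Q_i$ equal one point mass and $P_q\le C\mu$. Then $D_\varepsilon\le C\sum_i\varepsilon_i$, whereas (4) gives $\rho=d_{\rm span}$. Atomlessness cannot be dropped from Theorem 3.4.

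## 7 Discussion and Limitations

The input span describes what is guaranteed before the responses are seen. Afterwards, maxima of input combinations also transfer to the output, with an error that the data measure. Under residual noise, these transfers account for all identification.

Without residual noise, our exact-data criterion is the eventwise formula (3). The quantitative lower bounds concern total variation, and we do not determine the MMD diameter. Theorem 5.1 gives neither a rate nor an efficient algorithm. Normalized reweighting is nonlinear in the input law and is not covered.

## A Complete Proofs

We use two published theorems.

**Blackwell's theorem** (Blackwell, 1953; Torgersen, 1991). Let $M$ and $N$ be $K$-tuples of finite nonnegative measures on two nonempty standard Borel spaces. A Markov kernel with $TM_i=N_i$ for all $i$ exists if and only if $\varphi(M)$ has at least the total mass of $\varphi(N)$ for every $\varphi\in\mathcal M$. Linear $\varphi$ force $M_i$ and $N_i$ to have equal mass, so normalization gives the usual statement for probability laws.

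**The minimax theorem** (Fan, 1953). Consider a real function on the product of a compact convex set and a convex set. If it is concave and continuous in the first variable and convex in the second, then $\max\inf=\inf\max$.

We also use the following description of compatibility. Disintegrate a measure on $\mathcal X\times\mathcal Y$ with second marginal $\nu$ as $\pi=\pi_y(dx)\nu(dy)$, and write $\pi_y(f)=\int f\,d\pi_y$. Through $\pi=\mu(dx)T(x,dy)$, compatible kernels correspond to measures with marginals $\mu,\nu$ and

$$
\pi_y(p)=r(y)\quad\text{for }\nu\text{-a.e. }y.\tag{6}
$$

Indeed, $T(f\mu)=\pi_y(f)\,\nu(dy)$ for every $f\in L^1(\mu)$. The kernel can be defined freely on a $\mu$-null set carrying $P_q^\perp$.

### A.1 Upper bounds and duality

**Lemma A.1.** *We have $\Delta\ge0$. If $\|TP_i-Q_i\|\le\varepsilon_i$ for all $i$, then*

$$
\|TP_q-R_{\varphi,\psi}\|\le c(\varphi,\psi)+2L_\varepsilon(\varphi)+2L_\varepsilon(\psi).
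$$

*In particular, (2) holds and $D_\varepsilon\le\rho_{2\varepsilon}$.*

*Proof.* Positivity gives $T\varphi(P)\ge a_j\cdot TP$ for each linear piece of $\varphi$. Hence $T\varphi(P)\ge\varphi(TP)$. Taking total masses for a compatible kernel shows $\Delta(\varphi)\ge0$.

In general, $\|\varphi(TP)-\varphi(Q)\|\le L_\varepsilon(\varphi)$. The nonnegative measure $T\varphi(P)-\varphi(TP)$ therefore has mass at most $\Delta(\varphi)+L_\varepsilon(\varphi)$, and

$$
\|T\varphi(P)-\varphi(Q)\|\le\Delta(\varphi)+2L_\varepsilon(\varphi).
$$

Since $T$ contracts the variation norm, the claim follows from

$$
TP_q-R_{\varphi,\psi}=T[P_q-\varphi(P)+\psi(P)]+[T\varphi(P)-\varphi(Q)]-[T\psi(P)-\psi(Q)].
$$

Finally, two laws in a norm ball have TV distance at most its radius. □

**Lemma A.2.** *Let $F_\pm:\mathcal M\to\mathbb R$ be concave and positively homogeneous. Suppose that*

$$
V=\inf_{\varphi,\psi}\big\{\|P_q-\varphi(P)+\psi(P)\|+(\varphi+\psi)(P)(\mathcal X)-F_-(\varphi)-F_+(\psi)\big\}
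$$

*is finite. Then there is a Borel $u:\mathcal X\to[-1,1]$ with*

$$
\int u\,dP_q=V,\qquad \int(1\pm u)\,d\varphi(P)\ge F_\pm(\varphi)\quad\forall\varphi\in\mathcal M.\tag{7}
$$

*Proof.* Let $u$ range over the weak* compact unit ball of $L^\infty(\mu+P_q)$, and consider

$$
\int u\,dP_q+\Big[\int(1-u)\,d\varphi(P)-F_-(\varphi)\Big]+\Big[\int(1+u)\,d\psi(P)-F_+(\psi)\Big].
$$

This is continuous and affine in $u$, and convex in $(\varphi,\psi)$. Its maximum over $u$ is the expression defining $V$. By homogeneity, its infimum over $(\varphi,\psi)$ is $\int u\,dP_q$ if the inequalities in (7) hold, and $-\infty$ otherwise. Apply the minimax theorem. □

Since $\varphi(wP)=w\,\varphi(P)$ for bounded $w\ge0$, the inequalities in (7) can be used in Blackwell's theorem.

### A.2 Sharp event bounds

*Proof of Theorem 3.3(a).* Lemma A.1 gives (2), and hence "$\le$" in (3). In particular, $U(B)$ is finite. Take

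$$
F_+(\varphi)=2\varphi(Q)(B),\qquad F_-(\varphi)=2\varphi(Q)(B^c).
$$

Then $V=U(B)$ in Lemma A.2, because

$$
(\varphi+\psi)(Q)(\mathcal Y)-2\varphi(Q)(B^c)-2\psi(Q)(B)=\int\chi_B\,dR_{\varphi,\psi}.
$$

By (7) and Blackwell's theorem, a kernel $T_+$ into $B$ sends each $\frac{1+u}2P_i$ to $Q_i|_B$. Likewise, a kernel $T_-$ into $B^c$ sends each $\frac{1-u}2P_i$ to $Q_i|_{B^c}$. The kernel

$$
T(x,\cdot)=\tfrac{1+u(x)}2T_+(x,\cdot)+\tfrac{1-u(x)}2T_-(x,\cdot)
$$

is compatible, and $\int\chi_B\,d(TP_q)=\int u\,dP_q=U(B)$. This proves (3). The range of $(TP_q)(B)$ thus has length $\frac12[U(B)+U(B^c)]$, which gives the criterion. □

### A.3 The exact diameter

**Lemma A.3 (Pairing outputs).** *Let $\pi^0$ correspond to the kernel in Definition 3.1. There are Borel sets $B_n$ of $\nu$-mass $K/2$, and measures $\gamma_n$ on $\mathcal Y^2$ with marginals $\nu|_{B_n}$ and $\nu|_{B_n^c}$, such that*

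$$
\int\|\pi^0_y-\pi^0_{y'}\|\,\gamma_n(dy,dy')\to0 .
$$

*Proof.* Let $\kappa_z$ be the law of $X$ given $Z=z$. Choose a jointly measurable density $k_0(x,z,y)$ of $\operatorname{Law}(Y\mid X=x,Z=z)$ with respect to $\Lambda(z,\cdot)$. Then $\operatorname{Law}(Y\mid Z=z)$ has density $\int k_0\,d\kappa_z$ and is atomless. Since $Z$ is a function of $Y$, Bayes' formula gives

$$
\pi^0_y(dx)=k(x,y)\,\kappa_{z(y)}(dx)
$$

for a jointly measurable $k$. This function is integrable under $\omega=\kappa_{z(y)}(dx)\nu(dy)$.

Choose nested finite partitions $\mathcal C_n$ generating the Borel sets of $\mathcal Y$. Let $k_n$ be the conditional expectation of $k$ under $\omega$, given $x$ and the $\mathcal C_n$-cell of $y$. Put

$$
e_n(y)=\int|k-k_n|(x,y)\,\kappa_{z(y)}(dx).
$$

Martingale convergence gives $\int e_n\,d\nu\to0$. Let $W_n(y)$ record $z(y)$ and the cell of $y$. Whenever $W_n(y)=W_n(y')$,

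$$
\|\pi^0_y-\pi^0_{y'}\|\le e_n(y)+e_n(y').\tag{8}
$$

The conditional laws $\nu_w$ of $\nu$ given $W_n=w$ are normalized restrictions of atomless laws, so they are atomless. Embed $\mathcal Y$ in $[0,1]$, and let $H_w$ be the continuous distribution function of $\nu_w$. The set $B_n=\{y:H_{W_n(y)}(y)\le\frac12\}$ satisfies $\nu_w(B_n)=\frac12$ for almost every $w$. Define

$$
\gamma_n=2\int\nu_w|_{B_n}\otimes\nu_w|_{B_n^c}\ (\nu\circ W_n^{-1})(dw).
$$

It has the required marginals and is carried by $\{W_n(y)=W_n(y')\}$. By (8), the integral in the statement is at most $\int e_n\,d\nu$. □

*Proof of Theorem 3.3(b).* By (2), it suffices to prove $D\ge\rho$.

**Step 1: split the inputs.** Apply Lemma A.2 with $F_\pm(\varphi)=\varphi(Q)(\mathcal Y)$, so that $V=\rho$. For each sign, Blackwell's theorem gives a kernel sending every $(1\pm u)P_i$ to $Q_i$. We obtain measures $\pi^\pm$ with marginals $(1\pm u)\mu$ and $\nu$, both satisfying (6). Put

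$$
h(y)=\tfrac12\big[\pi^+_y(g)-\pi^-_y(g)\big].
$$

Then $h\in L^1(\nu)$ and

$$
s_q+\int h\,d\nu=s_q+\int ug\,d\mu\ge\rho .\tag{9}
$$

This step does not use residual noise.

**Step 2: select close pairs.** Fix $t\in(0,1)$. Let $G_y=\pi^0_y(pp^\top)$, and let $\ell(y)$ be its smallest positive eigenvalue. One exists because $\mathbf 1^\top G_y\mathbf 1=1$. Call $(y,y')$ *good* if

$$
\tau:=\|\pi^0_y-\pi^0_{y'}\|\le t\min\{\ell(y),\ell(y')\}.
$$

For every $\alpha>0$,

$$
\gamma_n(\text{not good})\le\nu\{\ell<\alpha\}+(t\alpha)^{-1}\int\tau\,d\gamma_n .
$$

Letting $n\to\infty$ and then $\alpha\downarrow0$ shows that $\gamma_n(\text{not good})\to0$.

**Step 3: construct a correction.** For a good pair, let $m=\pi^0_y\wedge\pi^0_{y'}$ and $G=m(pp^\top)$. Since $|p|_2\le1$ and $\pi^0_y-m$ has mass $\tau/2$,

$$
0\preceq G\preceq G_y\preceq G+\tfrac\tau2I .
$$

Thus $G$ vanishes on $\ker G_y$ and is at least $\ell(y)/2$ on the range of $G_y$. The two matrices therefore have the same range, and the pseudoinverse $G^\dagger$ has operator norm at most $2/\ell(y)$. By symmetry, $G_{y'}$ also has this range.

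The range contains $r(y)=G_y\mathbf 1$ and $r(y')=G_{y'}\mathbf 1$. By (6), $|r(y)-r(y')|_2\le\tau$. Set

$$
\theta=\tfrac{1-t}2G^\dagger\big(r(y)-r(y')\big),\qquad \beta=(\theta\cdot p)\,m .
$$

Then $|\theta|_2\le\tau/\ell(y)\le t$, so

$$
|\beta|\le t\,m,\qquad \beta(p)=\tfrac{1-t}2\big(r(y)-r(y')\big).\tag{10}
$$

These objects are measurable in $(y,y')$, because $m=\min\{k(\cdot,y),k(\cdot,y')\}\kappa_{z(y)}$ for $\gamma_n$-almost every pair.

**Step 4: exchange the halves.** Put $\sigma_y=\frac{1-t}2(\pi^+_y+\pi^-_y)+t\pi^0_y$, so that $\int\sigma_y\,\nu(dy)=\mu$. For a good pair define

$$
\eta^\pm=\tfrac{1-t}2(\pi^\pm_y+\pi^\pm_{y'})+t\pi^0_y+\beta,\qquad
\zeta^\pm=\tfrac{1-t}2(\pi^\mp_y+\pi^\mp_{y'})+t\pi^0_{y'}-\beta .
$$

For other pairs set $\eta^\pm=\sigma_y$ and $\zeta^\pm=\sigma_{y'}$. By (10), these measures are nonnegative and satisfy

$$
\eta^\pm(p)=r(y),\qquad \zeta^\pm(p)=r(y'),\qquad \eta^\pm+\zeta^\pm=\sigma_y+\sigma_{y'} .
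$$

Summing coordinates in the first two identities shows that each has mass one. The two marginals of $\gamma_n$ add up to $\nu$. Hence

$$
\Pi^\pm=\int\big(\eta^\pm\otimes\delta_y+\zeta^\pm\otimes\delta_{y'}\big)\,\gamma_n(dy,dy')
$$

have marginals $\mu,\nu$ and satisfy (6). They define exactly compatible kernels $T_n^\pm$. On a $\mu$-null set carrying $P_q^\perp$, let $T_n^+$ output $\nu(\cdot\mid B_n)$ and let $T_n^-$ output $\nu(\cdot\mid B_n^c)$.

**Step 5: compare the responses.** Under $\gamma_n$, the first coordinate lies in $B_n$ and the second does not. Therefore

$$
D\ge(T_n^+P_q-T_n^-P_q)(B_n)=s_q+(1-t)\int_{\rm good}\big[h(y)+h(y')\big]\,d\gamma_n .
$$

Over all pairs, the integral would equal $\int h\,d\nu$. For any $A>0$, the omitted part has absolute value at most

$$
2A\,\gamma_n(\text{not good})+\int_{|h|>A}|h|\,d\nu .
$$

Letting $n\to\infty$ and then $A\to\infty$ gives $D\ge s_q+(1-t)\int h\,d\nu$. Let $t\downarrow0$ and use (9). □

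### A.4 Positive tolerances

*Proof of Theorem 3.4.* Lemma A.1 gives $D_\varepsilon\le\rho_{2\varepsilon}$. Since $c\ge0$, we have $\rho_{2\varepsilon}\le2\rho_\varepsilon$, and $\rho_{t\varepsilon}\ge t\rho_\varepsilon$ for $t\in(0,1)$. Also $\rho_\varepsilon\to\rho$, because the penalty of each fixed certificate tends to zero.

For the lower bound, fix $t\in(0,1)$. Apply Lemma A.2 with $F_\pm(\varphi)=\varphi(Q)(\mathcal Y)-L_{t\varepsilon}(\varphi)$, which is concave because $L_{t\varepsilon}$ is sublinear. We obtain $u$ satisfying (7) with $\int u\,dP_q=\rho_{t\varepsilon}$.

By approximating $r$ with a simple function, choose a finite partition $(C_j)$ into cells of positive $\nu$-mass such that

$$
\Big\|Q_i-\sum_jQ_i(C_j)\,\nu(\cdot\mid C_j)\Big\|\le\tfrac{1-t}2\varepsilon_i\quad\forall i.
$$

We claim that, for each sign, there are Borel weights $w^\pm_j\ge0$ with $\sum_jw^\pm_j=1$ and

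$$
\sum_j\Big|\int w_j^\pm(1\pm u)\,dP_i-Q_i(C_j)\Big|\le t\varepsilon_i\quad\forall i.\tag{11}
$$

The attainable matrices of integrals form a convex set, which is compact by weak* compactness. If it misses the compact convex set specified by (11), strict separation gives vectors $a_j$ such that

$$
\int(1\pm u)\max_j(a_j\cdot p)\,d\mu<\sum_ja_j\cdot Q(C_j)-t\sum_i\varepsilon_i\max_j|a_{ji}| .
$$

For $\varphi(v)=\max_ja_j\cdot v$, the right side is at most $F_\pm(\varphi)$. This contradicts (7) and proves the claim.

Since $\nu$ is atomless, each $C_j$ splits into sets $C_j^+,C_j^-$ of equal mass. Define

$$
T(x,\cdot)=\sum_j\Big[\tfrac{1+u(x)}2w_j^+(x)\,\nu(\cdot\mid C_j^+)+\tfrac{1-u(x)}2w_j^-(x)\,\nu(\cdot\mid C_j^-)\Big],
$$

and obtain $T'$ by exchanging $C_j^+$ with $C_j^-$. By (11), both kernels match $Q_i$ within $\frac{1+t}2\varepsilon_i<\varepsilon_i$. Their query probabilities of $\bigcup_jC_j^+$ differ by $\int u\,dP_q\ge t\rho_\varepsilon$. Let $t\uparrow1$.

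For the deterministic statement, let $\bar\mu=\mu+P_q$ and fix $\alpha>0$. Partition $\mathcal X$ into finitely many cells $A_l$ of positive mass so that each of the $K+1$ input laws is within $\alpha$ in norm of a mixture of the laws $\bar\mu(\cdot\mid A_l)$. These conditional laws are atomless. Hence a measurable map on $A_l$ pushes $\bar\mu(\cdot\mid A_l)$ to $T\bar\mu(\cdot\mid A_l)$. Replacing $T$ by the combined map changes each response by at most $2\alpha$. Do the same for $T'$, and let $\alpha\downarrow0$ before $t\uparrow1$. □

### A.5 Verifying residual noise

*Proof of Proposition 3.2.* In case 1, take $z$ constant and let $\Lambda$ be a probability equivalent to the dominating measure.

In case 2, let $z$ project onto $e^\perp$, and let $\Lambda(z,\cdot)$ be Gaussian on the line $z+\mathbb Re$. Given $(X,Y_0)$, the output has a density on that line. The same is then true given $(X,Z)$.

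In case 3, let $\nu_v$ be the conditional law of $\nu$ given $r=v$. Resampling $y$ from $\nu_{r(y)}$ preserves $r(y)$ and every $Q_i=r_i\nu$. Follow any compatible kernel by this resampling, and take $z=r$ and $\Lambda(v,\cdot)=\nu_v$.

For positive analytic densities, $r$ is analytic with rank at most $K-1<d$. It attains its maximal rank on an open set with Lebesgue-null complement. By the constant rank theorem, countably many charts cover this set, in each of which $r$ does not depend on the last coordinate. The Borel set $E=\{y:\nu_{r(y)}(\{y\})>0\}$ meets every level set of $r$ in a countable set. Fubini's theorem in each chart gives $\nu(E)=0$, so the conditional laws are almost surely atomless. □

### A.6 Local spans and two demonstrations

*Proof of Proposition 4.1.* Fix a compatible $\pi$ and a certificate. Choose measurably the linear pieces $a(y)$ of $\varphi$ and $b(y)$ of $\psi$ that are active at $r(y)$. The function $\varphi(p(x))-a(y)\cdot p(x)$ is nonnegative, and by (6) its $\pi$-integral is $\Delta(\varphi)$. The same holds for $\psi$ and $b$. Hence

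$$
s_q+\int\big|g(x)-(a(y)-b(y))\cdot p(x)\big|\,d\pi\le c(\varphi,\psi).
$$

This proves "$\ge$" in (4).

Conversely, take $\pi^\pm$ and $h$ from Step 1 of Appendix A.3. The average $\bar\pi=\frac12(\pi^++\pi^-)$ is compatible. For almost every $y$ and all $a$,

$$
h(y)=\tfrac12(\pi_y^+-\pi_y^-)(g-a\cdot p)\le\bar\pi_y(|g-a\cdot p|).
$$

Minimize over $a$, integrate, and use (9). □

*Proof of Corollary 4.2.* Linear certificates give $D\le d_{\rm span}$. By Hahn–Banach, there is $|u|\le1$ with $\int u\,dP_i=0$ for all $i$ and $\int u\,dP_q=d_{\rm span}$. For distinct $y_0,y_1$, the kernels $\frac{1\pm u}2\delta_{y_1}+\frac{1\mp u}2\delta_{y_0}$ agree on the demonstrations. Their query responses are at TV distance $d_{\rm span}$. This proves the first statement.

For the second, $D=0$ implies $\rho=0$ by Theorem 3.3(b). Apply (4) to the kernel with densities, whose posteriors satisfy $\pi_y\ll\mu$. It follows that $s_q=0$ and, for some $y$ and $a$, that $g=a\cdot p$ holds $\pi_y$-almost everywhere.

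If the kernel densities are positive, $\pi_y$ is equivalent to $\mu$, so $P_q=\sum_ia_iP_i$. In the analytic case, the Lebesgue densities of $P_q$ and $\sum_ia_iP_i$ agree on a set of positive measure, and hence everywhere. □

*Proof of Theorem 4.3.* **Necessity.** Take certificates whose costs tend to zero, and put $f_n(v)=(\varphi_n-\psi_n)(1-v,v)$. On $[0,1]$ we can write

$$
f_n(v)=\text{affine}+\sum_jw_{nj}(v-t_{nj})_+,\qquad \sum_j|w_{nj}|\,\Gamma(t_{nj})\le\Delta(\varphi_n)+\Delta(\psi_n)\to0 .
$$

Moreover $s_q=0$ and, along a subsequence, $f_n(p_2)\to g$ almost everywhere. Thus $g$ is a function of $p_2$.

Fix $J$ and a point $v_0$ in its interior. There are affine functions $l_n$ with

$$
f_n(v)-l_n(v)=\sum_{t_{nj}\le v_0}w_{nj}(t_{nj}-v)_++\sum_{t_{nj}>v_0}w_{nj}(v-t_{nj})_+ .
$$

For each $v\in J$ there is a finite $C_v$ such that $|t-v|\le C_v\Gamma(t)$ for all $t$ between $v$ and $v_0$. For interior $v$ this follows from continuity and positivity of $\Gamma$. At an included endpoint it follows from the nonzero one-sided derivative.

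Hence $f_n-l_n\to0$ pointwise on $J$, and $l_n(p_2)\to g$ almost everywhere on $\{p_2\in J\}$. Finite-dimensional spaces are closed under convergence in measure, so $g$ is affine in $p_2$ there.

**Sufficiency.** Fix a compatible $\pi$ and define

$$
\Gamma_y(t)=\pi_y\big((p_2-t)_+\big)-(r_2(y)-t)_+=\min\big\{\pi_y((p_2-t)_+),\ \pi_y((t-p_2)_+)\big\},
$$

where the equality uses (6). This function is continuous and nonnegative, and $\int\Gamma_y\,d\nu=\Gamma$. It is positive exactly when $t$ lies strictly between the essential infimum and supremum of $p_2$ under $\pi_y$.

Using a countable dense subset of $\{\Gamma=0\}$, we see that almost every $\Gamma_y$ vanishes on that whole set. So under $\pi_y$, either $p_2$ is constant, or it is nonconstant and lies in the closure of one component $(a,b)$.

Let $E$ be the set of $y$ of the second kind for a given component. On $E$, we have $\Gamma_y(a+s)/s\to\pi_y\{p_2=a\}$ as $s\downarrow0$. Fatou's lemma gives

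$$
\int_E\pi_y\{p_2=a\}\,d\nu\le\Gamma'(a+).
$$

The same argument applies at $b$. Excluded endpoints therefore carry no mass, and $\pi_y\{p_2\in J\}=1$ for almost every $y\in E$.

A $\mu$-null set is $\pi_y$-null for almost every $y$. In both cases, $g$ thus agrees $\pi_y$-almost everywhere with an affine function of $p_2$, which is a linear function of $p$. Formula (4) gives $\rho=0$. □

### A.7 The sample-based predictor

*Proof of Theorem 5.1.* List the certificates with rational coefficients so that each appears infinitely often. Write $R_j$ and $c_j$ for their predictions and costs. The cost is continuous in the coefficients, so $\inf_j(c_j+1/j)=\rho$.

Choose nested generating partitions of $\mathcal X$ and $\mathcal Y$ with at most $\sqrt n$ cells at stage $n$. Each vector of empirical cell probabilities has expected $\ell^1$ error at most $n^{-1/4}$. By the bounded differences inequality and Borel–Cantelli, these errors tend to zero almost surely.

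Compute $\widehat c_j$ from the empirical cell probabilities. Compute $\widehat R_j$ from the output histograms, spreading the mass of each cell $C$ according to $\lambda(\cdot\mid C)$. Partitioning replaces densities by conditional expectations, which converge in $L^1$. Here we use $\mu+P_q$ as reference measure on $\mathcal X$ and $\lambda$ on $\mathcal Y$. The functions of densities that define $c_j$ and $R_j$ are Lipschitz and positively homogeneous. Almost surely, therefore, $\widehat c_j\to c_j$ and $\|\widehat R_j-R_j\|\to0$ for every $j$.

Fix a sequence $(S_l)$ that is norm dense among probability laws dominated by $\lambda$. Let $N_n$ be the largest $N\in\{0,\dots,n\}$ for which some $S_l$ satisfies

$$
\|S_l-\widehat R_j\|<\widehat c_j+1/j\qquad\forall j\le N .
$$

Let $\widehat S_n$ be the first such law for $N=N_n$.

For fixed $N$, inequality (2) shows that any $S_l$ within $1/(2N)$ of $TP_q$ eventually qualifies. Thus $N_n\to\infty$. For each $j$, a second use of (2) gives

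$$
\limsup_n\|\widehat S_n-TP_q\|\le2c_j+1/j .
$$

Halving and minimizing over $j$ proves the upper bound.

For the lower bound, Appendix A.3 supplies pairs of compatible kernels whose query responses have TV distance arbitrarily close to $\rho$. These responses are dominated by $\nu$, and hence by $\lambda$. The samples have the same law under both kernels. By the triangle inequality, the two expected errors of any predictor sum to at least that distance. □
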